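# A Hardy–Ramanujan Law for the KKT Points of High-Dimensional Nonconvex Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-smooth Newton (SSN) algorithm for SCAD and MCP penalized regression solves the Karush–Kuhn–Tucker (KKT) equations directly, so saddle points attract it just as minimizers do. We ask how many such attracting roots there are. For almost every response, the roots with a nondegenerate Newton system are exactly the isolated stationary points. We count them for Gaussian designs with $n$ observations and $p\gg n$ unit-norm predictors. Let $\lambda,\gamma$ be the penalty parameters, let $y$ be the response, and put $k^2=\sqrt{2n/\pi}\,p\|y\|_2/(\gamma\lambda)$. If $n\log(p/n)\ll k\ll p$, the count is $\exp\{(\pi/\sqrt3+o(1))k\}$ with high probability, for both penalties and every nonsingular correlation matrix of bounded norm. This is the Hardy–Ramanujan exponent for partitions of $k^2$ into distinct parts. Almost all of these roots are saddle points with about $0.764k\gg n$ nonzero coefficients, and the largest support has size about $\sqrt2k$. For independent predictors we find the exponent throughout $n\ll k\ll p$, and show that it has a freezing transition at an explicit value of $k/(n\log(p/n))$.

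## I. Introduction

This paper counts the attracting roots of a Newton algorithm for concavely penalized regression. Given $y\in\mathbb R^n$ and a design $X=(X_1,\dots,X_p)$ with unit columns, consider

$$E(\beta)=\frac12\|X\beta-y\|_2^2+\sum_{i=1}^pP(\beta_i;\lambda,\gamma).\tag{1}$$

Here $\lambda>0$, and $P$ is the smoothly clipped absolute deviation (SCAD) penalty [2] or the minimax concave penalty (MCP) [3]:

$$P_{scad}(t)=\lambda\int_0^{|t|}\min\Big\{1,\frac{(\gamma-x/\lambda)_+}{\gamma-1}\Big\}dx,\quad\gamma>2,$$

$$P_{mcp}(t)=\lambda\int_0^{|t|}\Big(1-\frac{x}{\gamma\lambda}\Big)_+dx,\quad\gamma>1.$$

Shi, Huang, Jiao and Yang [1] write the KKT conditions of (1) as

$$d=X^T(y-X\beta),\qquad\beta=\mathbb T(\beta+d;\lambda,\gamma),\tag{2}$$

where $\mathbb T$ is the thresholding operator of $P$. They solve (2) by SSN and prove local convergence to its roots. The iteration never evaluates $E$, and its local convergence does not depend on whether the root is a minimizer. It is therefore natural to ask: *how many roots attract SSN, and what does a typical one look like?*

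For the LASSO with columns in general position there is one root, and it has at most $n$ nonzero entries [4]. For (1), two types of earlier work are relevant.

The first type identifies stationary points that behave well. This includes sparse local solutions [5], stationary points within an $\ell_1$ ball [6], and points satisfying a second-order condition [7]. It is also known that a root of (2) need not be a local minimizer [8].

The second type studies the whole landscape. Lämmel and Shikhman [9] use Morse theory to bound from below the number of saddle points of least squares under a cardinality constraint. The Kac–Rice formula counts critical points of smooth random functions [10]–[13]. SCAD and MCP have also been studied by the replica method [14]. We know of no earlier asymptotic count, rigorous or heuristic, of the stationary points of (1).

We make three contributions. First, we reduce the question of which sets support a root to a knapsack inequality. Second, for correlated Gaussian designs we find the exact exponent of the number of roots, together with their typical and largest support sizes. At the usual choice $\lambda=\sigma\sqrt{2\log p}$, all three are of order $\sqrt{np}/(\log p)^{1/4}$. Third, for independent predictors we extend the count to a wider range and locate a phase transition in it.

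Section II describes the roots of (2). Section III states the counting theorems, and Section IV applies them in two examples. Section V lists what remains open. All proofs are in the Appendix.

## II. Roots of the KKT Equations for Penalized Regression

### A. Notations and Background

Let $S=\{1,\dots,p\}$. We write $X_A$ for the columns listed in $A\subseteq S$, and $\|\cdot\|$ for the Euclidean or operator norm. Put $\gamma_*=\gamma$ for MCP and $\gamma_*=\gamma-1$ for SCAD, so that $\gamma_*>1$.

For a given $\beta$, let $r=y-X\beta$, $d=X^Tr$ and $s_i=\operatorname{sign}(\beta_i)$. We call $\beta$ a *root* if (2) holds. Equivalently, $\beta$ is a stationary point of (1), which means that each pair $(\beta_i,d_i)$ lies on one of the following pieces.

| Piece | Equation | Range |
|---|---|---|
| zero | $\beta_i=0$ | $\lvert d_i\rvert\le\lambda$ |
| linear (SCAD only) | $d_i=\lambda s_i$ | $0<\lvert\beta_i\rvert\le\lambda$ |
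| concave | $\beta_i=\gamma\lambda s_i-\gamma_*d_i$ | $0<s_id_i<\lambda$ |
| flat | $d_i=0$ | $\lvert\beta_i\rvert\ge\gamma\lambda$ |

Two pieces meet when $|\beta_i+d_i|$ is a *knot*. The knots are $\lambda$ and $\gamma\lambda$, and also $2\lambda$ for SCAD.

### B. Regular Roots and the Semi-smooth Newton Algorithm

A step of SSN reads a piece and a sign for each coordinate from the current value of $\beta_i+d_i$. It then solves the equations of those pieces together with $d=X^T(y-X\beta)$. Let $A$ be the set of coordinates not on the zero piece, and $Q\subseteq A$ the set on concave pieces. The step reduces to a linear system for $\beta_A$ with matrix

$$\widetilde G_{AA}=X_A^TX_A-\gamma_*^{-1}\operatorname{diag}(1_{\{i\in Q\}})_{i\in A}.$$

**Definition 1.** A root is *regular* if no $|\beta_i+d_i|$ is a knot and $\widetilde G_{AA}$ is invertible. Its *index* is the number of negative eigenvalues of $\widetilde G_{AA}$.

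At a regular root, $\widetilde G_{AA}$ is the Hessian of $E$ restricted to the support. A root of positive index is therefore not a local minimizer.

**Lemma 1.**

1. Every regular root is isolated. SSN reaches it in one step from all points of a neighborhood of $(\beta,d)$.
2. Its index is at least $\|\beta\|_0-n$.
3. For $0<\eta\le1$, at most $(6/\eta)^ne^{\eta|A|}$ regular roots have a given support $A$.

*Proof.* See Appendix A.

Part 1 is the familiar one-step property of Newton's method for piecewise affine equations; see [15] for the LASSO.

We say that $X$ is in *general position* if any $n$ columns are linearly independent, and $X_B^Tr=c$ has no solution when $|B|=n+1$ and $0\ne c\in\{0,\pm1\}^B$.

**Lemma 2.** Let $p>n$, let $X$ be in general position, and fix $\lambda$. For almost every $y$, every root with $r\ne0$ is regular, and the regular roots are exactly the isolated stationary points of (1).

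*Proof.* See Appendix B.

### C. Which Sets Support a Root

The first condition is necessary.

**Lemma 3.** Suppose a root has support $A$ and residual $r\neq0$, and put $\theta=r/\|r\|$. Then $\|r\|\le\|y\|$ and

$$\sum_{i\in A}|X_i^T\theta|\Big(1-\frac{|d_i|}{\lambda}\Big)\le\frac{\|y\|}{\gamma\lambda}.\tag{3}$$

The second condition is sufficient. For $A\subseteq S$ and $s\in\{\pm1\}^A$, define

$$K=\{r:s_iX_i^Tr\ge0\text{ for all }i\in A\},\qquad w=y-\gamma\lambda X_As,$$

$$q(r)=\|r\|^2-\gamma_*\|X_A^Tr\|^2,\qquad\mu=\min_{\theta\in K,\ \|\theta\|=1}w^T\theta.$$

**Lemma 4.** Suppose that $K\ne\{0\}$ and that one of the following holds:

- (a) $q(r)\ge\|r\|^2/2$ on $K$, and $0<\mu<\lambda/2$;
- (b) $q(r)\le-\|r\|^2/2$ on $K$, and $-\lambda/2<\mu<0$.

Then some root has support exactly $A$ and residual in $K\setminus\{0\}$.

*Proof of Lemmas 3 and 4.* See Appendix C.

On $K$ we have $w^T\theta=y^T\theta-\gamma\lambda\sum_{i\in A}|X_i^T\theta|$. Thus both lemmas compare the total weight $\sum_{i\in A}|X_i^T\theta|$ with a budget, which is $\|y\|/(\gamma\lambda)$ when $\theta$ points along $y$.

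## III. Number, Size and Type of the Roots

### A. Setting

Limits are taken as $n\to\infty$ with $\gamma$ fixed. We write $u\ll v$ for $u/v\to0$, and "w.h.p." for "with probability tending to one."

**(A1)** $X_i=\xi_i/\|\xi_i\|$, where the rows of $\Xi=(\xi_1,\dots,\xi_p)$ are independent $N(0,\Sigma)$ vectors. The matrix $\Sigma$ is positive definite with unit diagonal, $\|\Sigma\|\le\kappa$ for a constant $\kappa$, and $\log p\ll n$.

**(A2)** The value of $\lambda$ is deterministic, and $y$ has a density conditionally on $X$. For a deterministic sequence $k$ with $n\ll k\ll p$,

$$\sqrt{\frac{2n}{\pi}}\;\frac{p\,\|y\|}{\gamma\lambda}=(1+o_P(1))\,k^2.$$

The dependence of $y$ on $X$ is otherwise arbitrary. Put $H=n\log(p/n)$ and

$$Z(a)=\sum_{\beta\text{ regular root}}e^{a\|\beta\|_0},\qquad\mathcal N=Z(0).$$

For $a\in\mathbb R$ and $0<m\le1$, define

$$\Lambda(a,m)=\int_0^\infty\frac{(1+e^{a-x})^m-1}{m}\,dx,\qquad\Lambda(a,0)=\int_0^\infty\log(1+e^{a-x})\,dx.$$

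This function is continuous and increasing in $m\in[0,1]$. It satisfies $\Lambda(0,0)=\pi^2/12$ and $\Lambda(0,1)=1$.

### B. The Hardy–Ramanujan Law

**Theorem 1.** Assume (A1), (A2) and $H\ll k$. For both SCAD and MCP, and for every fixed $a$,

$$\log Z(a)=\big(2\sqrt{\Lambda(a,0)}+o_P(1)\big)k.\tag{4}$$

In particular:

1. The number of regular roots satisfies $\log\mathcal N=(\pi/\sqrt3+o_P(1))\,k$.
2. For each $\delta>0$ there is $c>0$ such that, w.h.p., all but a fraction $e^{-ck}$ of them have support size and index within $\delta k$ of $(\sqrt{12}\log2/\pi)\,k$.
3. The largest support of a regular root has size $(\sqrt2+o_P(1))\,k$.

*Proof.* See Appendices D–G.

**Remark 1.** The constants have a simple explanation. For fixed $\theta$, the $j$th smallest weight $|X_i^T\theta|$ is close to $j/(p\sqrt{2n/\pi})$. The budget thus allows those sets whose ranks sum to at most $k^2$, and such sets are partitions into distinct parts. The constants $\pi/\sqrt3$ and $\sqrt{12}\log2/\pi$ are those of Hardy and Ramanujan [16] and of Erdős and Lehner [17] for these partitions. The logistic profile in our proof comes from their statistical-mechanical description [18].

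**Remark 2.** By Lemma 1, a regular local minimizer has at most $n$ nonzero entries, and there are at most $e^{H+O(n)}$ of them. In Theorem 1 they form a fraction at most $\exp\{-(\pi/\sqrt3+o_P(1))k\}$ of the regular roots.

### C. The Freezing Transition

When $k$ is comparable with $H$, the choice of residual direction also contributes to the count. So do rare directions that have unusually many small weights.

**Theorem 2.** Assume (A1) with $\Sigma=I_p$, and (A2). For both penalties and every fixed $a$,

$$\log Z(a)=(1+o_P(1))\min_{0<m\le1}\Big\{\frac Hm+2k\sqrt{\Lambda(a,m)}\Big\}.\tag{5}$$

Suppose also that $H/k\to\chi\in(0,\infty)$. Then $\chi/m+2\sqrt{\Lambda(0,m)}$ has a unique minimizer $m_\chi\in(0,1]$, and

$$m_\chi=1\quad\Longleftrightarrow\quad\chi\ge\chi_*:=\frac{\pi^2}{12}+2\log2-2\approx0.2088.$$

For each $\delta>0$ there is $c>0$ such that, w.h.p., all but a fraction $e^{-ck}$ of the regular roots have support size within $\delta k$ of

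$$\frac{2^{m_\chi}-1}{m_\chi\sqrt{\Lambda(0,m_\chi)}}\;k.$$

*Proof.* See Appendix H.

For $\chi\ge\chi_*$, the exponent is $H+2k$ and a typical support has size $k$, to leading order. For $\chi<\chi_*$, the exponent is smaller than $H+2k$ by a positive multiple of $k$. The mechanism is that of freezing in Derrida's random energy model [19]. Below $\chi_*$, the directions that would contribute most are too rare to occur.

### D. Discussion with Kac–Rice-type Results

The Kac–Rice formula gives the *expected* number of critical points [10]. For pure spherical spin glasses, a second moment argument then gives the typical number [11]. For generalized linear models, [12] proves a formula for the expectation and predicts the typical number by the replica method; see [13] for later developments.

Theorems 1 and 2 give the typical number for a nonsmooth objective, on the scale $k\ll p$. Their proofs use no determinants. The upper bound applies a fractional moment to (3), and the lower bound constructs roots through Lemma 4.

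## IV. Examples

Let $\Sigma=(\varrho^{|i-j|})$ with fixed $0\le\varrho<1$, the correlation structure simulated in [1]. Then $\|\Sigma\|\le(1+\varrho)/(1-\varrho)$. Let $y=X\beta^\dagger+\varepsilon$ with independent noise $\varepsilon\sim N(0,\sigma^2I_n)$. Suppose that $\log p\ll n$ and that $\|X\beta^\dagger\|^2/(n\sigma^2)\to\mathrm{snr}<\infty$ in probability.

### A. The Universal Threshold

For $\lambda=\sigma\sqrt{2\log p}$ and $p\ge n\log n$, Theorem 1 applies and gives

$$\log\mathcal N=(1+o_P(1))\,\pi\sqrt{\frac{np}{3\gamma}}\,\Big(\frac{1+\mathrm{snr}}{\pi\log p}\Big)^{1/4}.$$

The exponent does not depend on $\varrho$, and it depends on $\beta^\dagger$ only through the signal-to-noise ratio. At a typical root $X_A^TX_A$ is singular, so the sparse eigenvalue condition of [1, Remark 1] fails there. The Newton matrix is nevertheless invertible.

### B. Above the Start of the Solution Path

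Take $\lambda=2\sigma\sqrt{n(1+\mathrm{snr})}$. Then w.h.p. $\lambda>\|y\|\ge\|X^Ty\|_\infty$, so $\beta=0$ is a root. If $p\ge n^2$, Theorem 1 applies with $k^2=p\sqrt{n/(2\pi)}/\gamma$. Hence there are $\exp\{\Theta(p^{1/2}n^{1/4})\}$ attracting roots even above the value of $\lambda$ at which the solution path starts.

## V. Conclusion

We have found the exponent of the number of isolated KKT points of SCAD and MCP regression under Gaussian designs. Each of these points attracts SSN. When $k\gg n\log(p/n)$, almost all are saddle points with far more than $n$ nonzero coefficients. Local convergence to a KKT point therefore says little about the output unless something else selects the root. A warm start, a cap on the support size, or a test that $\widetilde G_{AA}$ is positive definite can serve this purpose.

The theorems do not measure basins of attraction, and they do not assert that a warm-started path visits these roots. Those questions remain open here, as do the count when $p/n$ is bounded and the analogue of Theorem 2 for correlated predictors.

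## Appendix

### A. Proof of Lemma 1

Near a regular root, every coordinate is assigned the same piece and sign as at the root. The root solves the resulting linear system, whose solution is unique. This proves part 1.

Let $0\ne v\in\ker X_A$. Since $\widetilde G_{AA}v\ne0$, we have $v_Q\ne0$. Hence $v^T\widetilde G_{AA}v=-\|v_Q\|^2/\gamma_*<0$. As $\dim\ker X_A\ge|A|-n$, part 2 follows.

Given $A$, the linear system of a root is determined by the position of $r$ relative to the $3|A|$ hyperplanes $X_i^Tr\in\{0,\pm\lambda\}$, $i\in A$. An arrangement of $N$ hyperplanes in $\mathbb R^n$ has at most $\sum_{j\le n}2^j\binom Nj$ faces of all dimensions [20]. Part 3 follows from

$$\sum_{j\le n}2^j\binom{3|A|}{j}\le(6/\eta)^n(1+\eta/3)^{3|A|}.\qquad\blacksquare$$

### B. Proof of Lemma 2

There are finitely many assignments of pieces and signs, so we may fix one.

*Roots with $r\ne0$.* Let $W=A\setminus Q$. Then $X_W^Tr=\lambda c$ for a fixed $c\in\{0,\pm1\}^W$, and general position forces $|W|\le n$. The affine space $\mathcal V=\{(r,\beta_W):X_W^Tr=\lambda c\}$ has dimension $n$, and

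$$y=\Phi(r,\beta_W):=r+X_W\beta_W+X_Q(\gamma\lambda s_Q-\gamma_*X_Q^Tr).$$

Suppose $\widetilde G_{AA}v=0$ with $v\ne0$, and put $u=-X_Av$. Then $X_W^Tu=0$ and $v_Q=-\gamma_*X_Q^Tu$. Thus $(u,v_W)$ is a nonzero direction of $\mathcal V$ along which $\Phi$ is constant, and $\Phi(\mathcal V)$ is a null set.

A knot requires $X_i^Tr=\pm\lambda$ for some $i\notin A$, or $|\beta_j|\in\{\lambda,\gamma\lambda\}$ for some $j\in W$. By general position these equations define finitely many proper affine subspaces of $\mathcal V$. Their images under $\Phi$ are null. So for almost every $y$, all roots with $r\ne0$ are regular.

*Roots with $r=0$.* All active coordinates are flat, and $y=X_A\beta_A$. For almost every $y$, the case $|A|<n$ is impossible and the case $|A|=n$ gives a regular root.

Let $|A|>n$, and let $O=\{\beta_A:s_i\beta_i\ge\gamma\lambda\text{ for }i\in A\}$. The convex set $X_AO$ has a null boundary. If $y$ lies in its interior, the fiber $\{\beta_A\in O:X_A\beta_A=y\}$ meets the interior of $O$. The fiber is then a convex set of roots of positive dimension, so none of its points is isolated. Together with Lemma 1, this proves the claim. ∎

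### C. Proofs of Lemmas 3 and 4

At a root, $\beta_id_i\ge0$ for every $i$, and $|\beta_i|\ge\gamma(\lambda-|d_i|)$ for $i\in A$. Hence

$$r^Ty-\|r\|^2=\beta^Td\ge\gamma\sum_{i\in A}|d_i|(\lambda-|d_i|)\ge0.$$

This gives $\|r\|\le\|y\|$. Dividing by $\gamma\lambda\|r\|$ gives (3), which proves Lemma 3.

For Lemma 4, it suffices to find $r\in K$ with $0<\|r\|<\lambda$ and multipliers $\nu_i\ge0$ such that

$$r-\gamma_*X_AX_A^Tr+\sum_{i\in A}\nu_is_iX_i=w,\qquad\nu_iX_i^Tr=0.\tag{6}$$

Indeed, set $\beta_i=\gamma\lambda s_i-\gamma_*X_i^Tr+\nu_is_i$ on $A$ and $\beta_i=0$ elsewhere. Then (6) says that $y-X\beta=r$, and $\|X^Tr\|_\infty<\lambda$. An index $i\in A$ is concave if $s_iX_i^Tr>0$, and flat otherwise.

In case (a), the polyhedron $\{u\in K:w^Tu=1\}$ is nonempty and lies in the ball of radius $1/\mu$. Let $u$ maximize $q/2$ on it. It contains a point of norm $1/\mu$, so $q(u)\ge1/(2\mu^2)$. Since the constraints are linear, there are multipliers $\alpha$ and $\nu_i'\ge0$ with

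$$u-\gamma_*X_AX_A^Tu+\sum_{i\in A}\nu'_is_iX_i=\alpha w,\qquad\nu_i'X_i^Tu=0.$$

The inner product with $u$ gives $\alpha=q(u)$. Thus $r=u/\alpha$ satisfies (6), and $0<\|r\|\le2\mu<\lambda$.

In case (b), the function $q(r)/2-w^Tr$ tends to $-\infty$ on $K$. It takes a positive value because $\mu<0$. It therefore has a maximizer $r\ne0$ on $K$, whose optimality conditions are (6). The inner product of (6) with $r$ gives $q(r)=w^Tr$. Hence $\|r\|^2/2\le|\mu|\|r\|$, and $\|r\|<\lambda$. ∎

### D. Probabilistic Preliminaries

Below, $c$ denotes positive constants that may depend on all fixed parameters, and $n$ is sufficiently large. Put

$$\ell=\log\frac pn,\qquad\omega=\sqrt{\frac\pi2}\,\frac kp,\qquad\zeta=\frac{\omega}{\sqrt n},\qquad x_i(\theta)=\frac{|\xi_i^T\theta|}{\omega}.$$

Then $\ell\to\infty$ and $\omega\to0$. For a fixed unit vector $\theta$, the variable $x_i(\theta)$ has density $(k/p)e^{-\omega^2x^2/2}$ on $[0,\infty)$.

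The law of $X$ has a density on a product of spheres, so $X$ is almost surely in general position. For the second condition in that definition, choose $n$ of the equations with a nonzero right side. They determine some $r\ne0$, and the remaining equation has probability zero.

By (A2), Lemma 2 and standard Gaussian bounds [21], there is an event $\Omega$ with $\mathbb P(\Omega)\to1$ on which the following hold. All roots with $r\ne0$ are regular, $\|\Xi\|\le3\sqrt{\kappa p}$, and, uniformly in $i$ and $\theta$,

$$|X_i^T\theta|=(1+o(1))\,\zeta x_i(\theta),\qquad\frac{\|y\|}{\gamma\lambda}=(1+o(1))\,\zeta k.\tag{7}$$

We use two standard facts about nets [21]. For $\rho\le1$, the unit sphere has a $\rho$-net with at most $(1+2/\rho)^n$ points. The maximum of a seminorm on the sphere is at most twice its maximum on a $1/2$-net.

Since $\Sigma\preceq\kappa I_p$, the Gaussian Hölder inequality [22, Theorem 1(i)] states that

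$$\mathbb E\prod_if_i(\xi_i)\le\prod_i\big(\mathbb Ef_i(\xi_i)^\kappa\big)^{1/\kappa}\tag{8}$$

for nonnegative measurable $f_i$. Taking $f_i=e^{\psi/\kappa}$ on a fixed set $S'\subseteq S$ and applying Markov's inequality gives

$$\mathbb P\Big(\sum_{i\in S'}\psi(\xi_i)\ge t\Big)\le\exp\Big\{\frac{|S'|\,\mathbb E[e^{\psi(\xi_1)}-1]-t}{\kappa}\Big\}.\tag{9}$$

In particular, let $N$ count the $i\in S'$ for which $\xi_i$ lies in a fixed set. For $0<\eta<1$,

$$\mathbb P\big(|N-\mathbb EN|\ge\eta\,\mathbb EN\big)\le2e^{-\eta^2\mathbb EN/(3\kappa)}.\tag{10}$$

### E. The Upper Bound

**Lemma 5.** Assume (A1) and (A2). For fixed $a\in\mathbb R$, $m\in(0,1]$ and $\delta>0$, w.h.p.

$$\log Z(a)\le\frac{\kappa H}{m}+2k\sqrt{\Lambda(a,m)}+\delta(H+k).$$

*Proof.* A regular root with $r=0$ has $|A|\le n$ and is determined by $A$. Such roots contribute at most $e^{H+O(n)}$. We now consider roots with $r\ne0$, and write $\theta=r/\|r\|$.

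*Step 1: the factor $1-|d_i|/\lambda$ in (3).* We claim that there is a deterministic $z\to\infty$ with

$$\mathbb P\big(|N(0,1)|>0.9z\big)=o(\omega)\tag{11}$$

such that, w.h.p., all these roots satisfy

$$|d_i|/\lambda\le|\xi_i^T\theta|/z\quad\text{for all }i.\tag{12}$$

If $k\le ne^{0.4\ell}$, take $z=2\sqrt\ell$. Then (11) holds because $\omega\ge e^{-\ell}$. By $\|r\|\le\|y\|$ and (7),

$$|d_i|/\lambda\le2\gamma(k\omega/n)\,|\xi_i^T\theta|.$$

Since $k\omega/n=O(e^{-0.2\ell})$, this gives (12).

If $k>ne^{0.4\ell}$, take $z=\sqrt{1.6\ell}$. Then (11) holds because $\omega\ge e^{-0.6\ell}$. For a fixed unit vector $\theta'$, the number of $j$ with $|\xi_j^T\theta'|\ge\sqrt{1.7\ell}$ has mean at least $ne^{0.1\ell}\gg H$. By (10), w.h.p. this number is at least $n$ at every point of an $(n/p)$-net of size $e^{O(H)}$.

On $\Omega$, the bound $\|\theta-\theta'\|\le n/p$ implies $\|\Xi^T(\theta-\theta')\|^2<n$. Hence every unit $\theta$ has an index $j$ with $|\xi_j^T\theta|\ge\sqrt{1.7\ell}-1$. Since $|d_i|/\lambda\le|d_i|/|d_j|$, (12) follows from (7).

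Define $\phi(x)=x(1-\omega x/z)_+$, which is $1$-Lipschitz on $[0,\infty)$. By (3), (7) and (12),

$$\sum_{i\in A}\phi(x_i(\theta))\le(1+o(1))k.\tag{13}$$

*Step 2: discretizing the direction.* For a fixed unit $v$, apply (9) with $\psi(\xi)=(|\xi^Tv|-\ell)_+$. Here $\mathbb E[e^\psi-1]\le4e^{-\ell}$, so $\sum_i\psi(\xi_i)\le(4+2\kappa)n$ except with probability $e^{-2n}$. A union bound over a $1/2$-net shows that, w.h.p.,

$$\sum_{i\in A}|\xi_i^Tv|\le2\big(\ell|A|+(4+2\kappa)n\big)\|v\|\quad\text{for all }A\text{ and }v.\tag{14}$$

Let $\Theta$ be a net of mesh $n/(p\ell)$ with $|\Theta|\le e^{(1+o(1))H}$. Fix $\eta\in(0,1)$. By (13), (14) and $n\ll k$, each support $A$ has a point $\theta'\in\Theta$ with

$$\sum_{i\in A}\phi(x_i(\theta'))\le(1+\eta)k+\eta|A|.\tag{15}$$

*Step 3: a fractional moment.* Put $b=\sqrt{\Lambda(a,m)}$ and $a'=a+\eta+b\eta$. The indicator of (15) is at most the exponential of $b$ times its right side minus its left side. Summing over $A$ and using part 3 of Lemma 1, the roots with $r\ne0$ contribute at most

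$$(6/\eta)^ne^{b(1+\eta)k}\,Y,\qquad Y=\sum_{\theta'\in\Theta}\prod_{i=1}^p\big(1+e^{a'-b\phi(x_i(\theta'))}\big).$$

The map $t\mapsto t^{m/\kappa}$ is subadditive. Therefore (8) gives, for any fixed unit $\theta'$,

$$\mathbb EY^{m/\kappa}\le|\Theta|\exp\Big\{\frac p\kappa\,\mathbb E\big[(1+e^{a'-b\phi(x_1(\theta'))})^m-1\big]\Big\}.$$

By (11), values $x_1(\theta')>0.9z/\omega$ contribute $o(k/p)$ to the last expectation. On the remaining range, $\phi(x)\ge x/10$, and $\phi(x)\to x$ pointwise. By dominated convergence the expectation equals

$$\frac kp\Big(\frac{m\Lambda(a',m)}b+o(1)\Big).$$

By Markov's inequality, $Y^{m/\kappa}\le e^n\,\mathbb EY^{m/\kappa}$ w.h.p. Thus

$$\log Y\le\frac{\kappa H}m+\frac{k\Lambda(a',m)}b+o(H+k).$$

Taking $\eta$ small proves the lemma. ∎

### F. Completing a Set to the Support of a Root

Convergence in probability can be checked along subsequences. From now on we therefore assume that either $k\zeta^2\to0$, or $k\zeta^2\ge c_0$ for a constant $c_0>0$.

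Fix $\eta\in(0,1/4)$, $M_0>0$ and $R\ge0$. Split $S$ into fixed sets $S_0$ and $S_1$, with $|S_1|=\lceil\eta p\rceil$.

**Lemma 6.** For each unit vector $\theta_0$ there are events $U(\theta_0)$ and $V(\theta_0)$ with the following properties.

1. $\mathbb P(U^c)\le e^{-(R+1)k}$ and $\mathbb P(V^c)\le e^{-ck}$, uniformly in $\theta_0$. The event $V$ depends only on the columns in $S_1$.
2. Suppose that $\Omega\cap U\cap V$ occurs and $\|\theta_0-y/\|y\|\|\le\eta$. Let $C\subseteq S_0$ satisfy

$$\max_{i\in C}x_i(\theta_0)\le M_0,\qquad\sum_{i\in C}x_i(\theta_0)\le(1-4\eta)k.\tag{16}$$

Then some regular root has support $A$ with $A\cap S_0=C$ and $|A\setminus C|\le\eta k$. Its residual is nonzero, and $\|r/\|r\|-\theta_0\|\le\omega$.

*Proof.* Write $x_i=x_i(\theta_0)$, and choose $s_i\in\{\pm1\}$ with $s_i\xi_i^T\theta_0\ge0$. Fix $M\ge\max\{M_0,5/\eta\}$. In the case $k\zeta^2\ge c_0$, require also $M\ge8/(c_0\eta)$.

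*Step 1: the events.* Let $B=\{i:x_i\le2M\}$. Let $U$ be the event that

$$|B|\le K_1k,\qquad\sum_{i\in B}(\xi_i^Tv)^2\le K_1k\|v\|^2\quad\text{for all }v\perp\theta_0.\tag{17}$$

For a unit $v\perp\theta_0$, apply (9) to $\psi(\xi_i)=1_{\{x_i\le2M\}}(1+(\xi_i^Tv)^2)/4$. Since $\xi_i^Tv$ is independent of $x_i$, we have $\mathbb E[e^\psi-1]\le2Mk/p$. A $1/2$-net then gives

$$\mathbb P(U^c)\le5^n\exp\{(2M-K_1/16)k/\kappa\}.$$

A large constant $K_1\ge1$ makes this at most $e^{-(R+1)k}$.

Put $\tau=\eta/(8K_1)$, and fix $\rho>0$ with $K_1\rho^2<\eta\tau/40$. Define

$$D=\{i\in S_1:0<x_i\le\tau\},\qquad D'=\{i\in S_1:M\le x_i\le2M\}.$$

The columns in $D$ will confine the residual direction. Those in $D'$ will use up the rest of the budget. Let $V$ be the event that:

- $|D|\le\eta k/2$ and $|D'|\ge k$;
- for every $v$ in a fixed $\rho$-net of the unit sphere of $\theta_0^\perp$, at least $\eta\tau k/10$ indices $i\in D$ satisfy $s_i\xi_i^Tv\le-1$.

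Up to factors $1+o(1)$, these three counts have means $\eta\tau k$, $\eta Mk$ and $\mathbb P(N(0,1)\le-1)\,\eta\tau k$. The last probability exceeds $0.15$, and the net has $e^{o(k)}$ points. So (10) gives $\mathbb P(V^c)\le e^{-ck}$.

*Step 2: the cones are narrow.* On $U\cap V$, every unit $v\perp\theta_0$ has an index $i\in D$ with $s_i\xi_i^Tv\le-1/2$. Otherwise its nearest net point $v'$ would satisfy $\sum_{i\in D}(\xi_i^T(v-v'))^2\ge\eta\tau k/40$, contrary to (17).

Let $j_*=\lceil2k/M\rceil\le\eta k/2$. For $0\le j\le j_*$, let $A_j$ consist of $C$, $D$ and the first $j$ elements of $D'$. Let $K^j$, $w_j$, $q_j$ and $\mu_j$ be the objects of Lemma 4 for $A_j$ with signs $s_i$. The cones $K^j$ decrease with $j$ and contain $\theta_0$.

Take a unit vector $\theta=\alpha\theta_0+v\in K^j$, with $v\perp\theta_0$. If $v\ne0$, some $i\in D$ gives $0\le\alpha\omega x_i-\|v\|/2$. If $v=0$, any $i\in D$ gives $\alpha=1$. In both cases,

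$$\alpha>0,\qquad\|v\|\le2\tau\omega,\qquad\|\theta-\theta_0\|\le\omega.\tag{18}$$

For $i\in A_j$ we have $x_i(\theta)=\alpha x_i+e_i$, where $e_i=s_i\xi_i^Tv/\omega$. By (17), (18) and the Cauchy–Schwarz inequality,

$$\sum_{i\in A_j}e_i^2\le k,\qquad\sum_{i\in A_j}|e_i|\le2\tau K_1k=\eta k/4.\tag{19}$$

*Step 3: choosing $j$.* Put $L_j=\sum_{i\in A_j}x_i=O(k)$. By (7), (18) and (19),

$$(1-2\eta)k-L_j\le\frac{\mu_j}{\gamma\lambda\zeta}\le(1+\eta)k-L_j.\tag{20}$$

Since $L_0\le(1-3\eta)k$ and $L_{j_*}\ge2k$, we have $\mu_0>0>\mu_{j_*}$.

For $i\in D'$ and unit $\theta\in K^0$, we have $|X_i^T\theta|\le3M\zeta+\omega=o(1)$. Shrinking a cone cannot lower a minimum over it. Hence

$$\mu_{j+1}>\mu_j-\lambda/2.\tag{21}$$

Suppose $k\zeta^2\to0$, and take the last $j$ with $\mu_j>0$. By (21), $\mu_j<\lambda/2$. By (19), every unit $\theta\in K^j$ satisfies

$$\sum_{i\in A_j}x_i(\theta)^2\le4ML_j+2k=O(k).$$

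So $\|X_{A_j}^T\theta\|^2=O(k\zeta^2)\to0$, and case (a) of Lemma 4 applies.

Suppose instead that $k\zeta^2\ge c_0$, and take the first $j$ with $\mu_j<0$. By (21), $\mu_j>-\lambda/2$. By (20), $L_j-L_0\ge\eta k$, so $\sum_{i\in A_j}x_i^2\ge M\eta k$. Using (19) and $M\eta\ge5$, every unit $\theta\in K^j$ satisfies

$$\sum_{i\in A_j}x_i(\theta)^2\ge\big(\alpha\sqrt{M\eta}-1\big)^2k\ge M\eta k/4.$$

Thus $\|X_{A_j}^T\theta\|^2\ge2-o(1)$, and case (b) of Lemma 4 applies.

In both cases the root has $r\ne0$, so it is regular on $\Omega$. Its residual direction satisfies (18). ∎

### G. Proof of Theorem 1

We first count the sets in (16), in a form that also serves Theorem 2. Fix $a$ and $m\in[0,1]$, and put

$$b=\sqrt{\Lambda(a,m)},\qquad R=m^2\,\partial_m\big(2\sqrt{\Lambda(a,m)}\big),$$

$$f(x)=\frac1{1+e^{bx-a}},\qquad g(x)=(1+e^{a-bx})^m.$$

When $m=0$, both $R$ and $R/m$ are read as $0$. Let $h(u)=-u\log u-(1-u)\log(1-u)$. With integrals over $[0,\infty)$,

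$$\int xfg=1,\qquad\int(g\log g-g+1)=R,\qquad\int g\,(h(f)+af)=2b+\frac Rm.\tag{22}$$

For $m>0$, the first identity follows by parts from $g'=-mbfg$ and $\int(g-1)=mb$. The other two follow from

$$\int g\log(1+e^{a-bx})=\frac{\partial_m(m\Lambda)}b=b+\frac Rm,\qquad h(f)+af=\log(1+e^{a-bx})+bxf.$$

The case $m=0$ follows by continuity.

Fix $\delta>0$. Partition $(0,M_0]$ into finitely many intervals $I_j$ with right endpoints $u_j$. Set

$$l_j=(1-\eta)|I_j|,\qquad g_j=g(u_j),\qquad f_j=(1-\delta')f(u_j).$$

Choose $\delta'>0$ small, then $M_0$ large, then the partition fine, and finally $\eta\le\delta/(1+|a|)$ small. By (22) we can arrange that

$$\sum_jl_jg_jf_ju_j<1-4\eta,\qquad(1-\eta)\sum_jl_jg_j\big(h(f_j)+af_j\big)>2b+\frac Rm-\delta.\tag{23}$$

Since $g$ is nonincreasing and at least $1$, we also have

$$R_0:=\sum_jl_j(g_j\log g_j-g_j+1)\le(1-\eta)R.\tag{24}$$

Apply Lemma 6 with these $\eta$, $M_0$ and $R$. Let $n_j(\theta)$ count the $i\in S_0$ with $x_i(\theta)\in I_j$. Its mean is $(1+o(1))l_jk$. Put $t_j=\lfloor l_jg_jk\rfloor$. Call $\theta$ *rich* if $n_j(\theta)\ge(1-\eta)t_j$ for all $j$. Call it *good* if it is rich and $U(\theta)\cap V(\theta)$ occurs.

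For a rich $\theta$, retain $t_j'=\lceil(1-\eta)t_j\rceil$ indices in each interval and choose $\lfloor f_jt_j'\rfloor$ of them. By (23), every resulting set $C$ satisfies (16). By Stirling's formula, these sets satisfy

$$\sum_Ce^{a|C|}\ge\exp\{k(2b+R/m-2\delta)\}.$$

Lemma 6 completes distinct sets $C$ to distinct roots, adding at most $\eta k$ indices to each. We obtain the following statement.

**(∗)** On $\Omega$, let $\theta$ be good and within $\eta$ of $y/\|y\|$. Then the roots with residual direction within $\omega$ of $\theta$ contribute at least $\exp\{k(2b+R/m-3\delta)\}$ to $Z(a)$.

Now take $m=0$, so that every $g_j=1$. By (10) and Lemma 6, a fixed $\theta$ is good except with probability $e^{-ck}$. An $\eta$-net of the sphere has $e^{o(k)}$ points, so w.h.p. all its points are good. One of them is within $\eta$ of $y/\|y\|$, however $y$ depends on $X$. Thus (∗) gives the lower bound in (4). The upper bound follows from Lemma 5 with $m$ small, since $H\ll k$.

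Part 1 is the case $a=0$.

For part 2, the derivative of $2\sqrt{\Lambda(a,0)}$ at $a=0$ is $u_*=\sqrt{12}\log2/\pi$. For $a>0$, the fraction of roots with $\|\beta\|_0\ge(u_*+\delta)k$ is at most

$$e^{-a(u_*+\delta)k}Z(a)/Z(0).$$

For small fixed $a$, this is w.h.p. at most $e^{-ck}$ by (4). Negative $a$ gives the other tail. By Lemma 1, the index differs from the support size by at most $n=o(k)$.

For part 3, let $s_{\max}$ be the largest support size. For $a>0$,

$$a\,s_{\max}\le\log Z(a)\le a\,s_{\max}+\log Z(0).$$

Apply (4) and let $a\to\infty$, using $\Lambda(a,0)=a^2/2+O(1)$. ∎

### H. Proof of Theorem 2

*Step 1: the variational problem.* Regard $b$ and $R$ as functions of $m$. Expanding the power in $\Lambda$ gives

$$mb(m)=\Big(\sum_{j\ge1}c_jm^{j+1}\Big)^{1/2},\qquad c_j=\frac1{j!}\int_0^\infty\log^j(1+e^{a-x})\,dx>0.$$

This is the Euclidean norm of a sequence of nonnegative convex functions, so it is convex. Hence $R'=m(2mb)''\ge0$. The function $R$ is analytic and $R(0+)=0<R(1)$, so it is strictly increasing.

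The derivative of $\chi/m+2b(m)$ is $(R(m)-\chi)/m^2$. For $\chi>0$ the minimizer is therefore unique. It equals $1$ if $\chi\ge R(1)$, and it solves $R(m)=\chi$ otherwise. At $a=0$, (22) gives

$$R(1)=\int_0^\infty(1+e^{-x})\log(1+e^{-x})\,dx-1=\frac{\pi^2}{12}+2\log2-2.$$

Pass to a subsequence on which $H/k\to\chi\in[0,\infty]$. If $\chi=0$, then (5) follows from Theorem 1. Assume $\chi>0$, and fix $m$ to be the minimizer above, with $m=1$ if $\chi=\infty$. Up to $o(H)$, the minimum in (5) equals both

$$\frac Hm+2kb\qquad\text{and}\qquad H-kR+k\Big(2b+\frac Rm\Big).\tag{25}$$

Also $kR\le(1+o(1))H$. Lemma 5 with $\kappa=1$ gives the upper bound. For the lower bound we use Appendix G with this $m$.

*Step 2: a large group of directions contains a good one.* Let $\Gamma$ be a fixed set of $\lceil e^{kR_0}\rceil$ unit vectors with pairwise distances in $[\omega\ell,1]$. We combine a second moment bound with concentration, following an idea of Frieze [23].

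Let $E_\theta$ be the event that $n_j(\theta)\ge t_j$ for all $j$. The counts are multinomial and $k\ll p$. Stirling's formula, applied to the outcome $n_j(\theta)=t_j$ for all $j$, gives

$$\mathbb P(E_\theta)\ge e^{-kR_0-o(k)}.$$

For distinct $\theta,\theta'\in\Gamma$, the pair $(\xi_i^T\theta,\xi_i^T\theta')$ has density $O(1/(\omega\ell))$. Therefore

$$\mathbb P\big(x_i(\theta)\le M_0,\ x_i(\theta')\le M_0\big)=O(\omega/\ell)=o(k/p).$$

Let $\bar g$ equal $g_j$ on $I_j$ and $1$ elsewhere. By independence of the columns and the last estimate,

$$\mathbb E\prod_{i\in S_0}\bar g(x_i(\theta))\,\bar g(x_i(\theta'))\le\exp\Big\{2k\sum_jl_j(g_j-1)+o(k)\Big\}.$$

On $E_\theta\cap E_{\theta'}$ this product is at least $\prod_jg_j^{2t_j}$. Markov's inequality gives

$$\mathbb P(E_\theta\cap E_{\theta'})\le e^{-2kR_0+o(k)}.$$

Let $N=\sum_{\theta\in\Gamma}1_{E_\theta}$. Then $\mathbb EN\ge e^{-o(k)}$ and $\mathbb EN^2\le\mathbb EN+e^{o(k)}(\mathbb EN)^2$. It follows that $\mathbb P(N>0)\ge e^{-o(k)}$.

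Put $t=\sum_jt_j$ and

$$Y=\max_{\theta\in\Gamma}\sum_j\min\{n_j(\theta),t_j\}.$$

Changing one column changes $Y$ by at most $1$. Whenever $Y\ge s$ for an integer $s$, some $s$ columns certify it. For such a function of independent variables, Talagrand's inequality [24, Theorem 7.7.1] states that

$$\mathbb P(Y\le t-u)\,\mathbb P(Y\ge t)\le e^{-u^2/(4t)},\qquad u>0.$$

Take $u=\eta\min_jt_j$. Since $\mathbb P(Y\ge t)=\mathbb P(N>0)$, we obtain $\mathbb P(Y\le t-u)\le e^{-ck}$. If $Y>t-u$, a maximizing $\theta$ is rich.

The first rich point of $\Gamma$ is determined by the columns in $S_0$. By independence, $V$ fails at that point with probability at most $e^{-ck}$. By (24) and Lemma 6, $U$ fails somewhere in $\Gamma$ with probability at most $2e^{-k}$. So $\Gamma$ contains a good point except with probability $e^{-ck}$.

*Step 3: many groups.* Fix a spherical cap of radius $\eta/2$. Since $k=O(H)$, we have $\omega\ell=O(\ell^2e^{-\ell})$. By a volume bound, the cap contains an $\omega\ell$-separated set of size at least

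$$\big(\eta/(4\omega\ell)\big)^{n-1}\ge e^{(1-o(1))H}.$$

By (24), $kR_0\le(1-\eta+o(1))H$. We can therefore form at least $e^{H-kR_0-o(H)}$ disjoint groups as in Step 2. By Markov's inequality, at least half of them contain a good point, except with probability $2e^{-ck}$.

W.h.p. this holds for all $e^{o(k)}$ caps centered on an $\eta/2$-net. One of these caps lies within $\eta$ of $y/\|y\|$. Its good points are more than $2\omega$ apart, so the families of roots in (∗) are disjoint. Since $R_0\le R$,

$$\log Z(a)\ge H-kR+k(2b+R/m-3\delta)-o(H).$$

By (25), this proves (5).

*Step 4: the support size.* Let $0<\chi<\infty$. Lemma 5 with $m=m_\chi$, together with (5) at $a=0$, gives

$$\log\frac{Z(a)}{Z(0)}\le2k\Big(\sqrt{\Lambda(a,m_\chi)}-\sqrt{\Lambda(0,m_\chi)}\Big)+o_P(k).$$

We have $\partial_a\Lambda(0,m)=(2^m-1)/m$. The tail argument in part 2 of Theorem 1 now gives the stated size. ∎
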